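# APPROXIMATE MINIMUM-COST MULTICOMMODITY FLOWS WITH ARBITRARY CAPACITIES FROM $\tilde\Theta(K\min\{\varepsilon^{-2},\varepsilon^{-1}\sqrt K\})$ BASIC FLOWS

Claude

*Autonomous unpublished manuscript*

We determine how many basic single-commodity flows must be averaged, in the worst case, to obtain an ε-approximate solution of the cost-constrained $K$-commodity flow problem on a directed network with arbitrary real capacities and supplies and commodity-dependent costs. For $K\ge2$ and small ε, the answer is $K\min\{\varepsilon^{-2},\varepsilon^{-1}\sqrt K\}$, up to factors polylogarithmic in the size of the problem. Thus, for $K\ge\varepsilon^{-2}$, the $\tilde O(\varepsilon^{-2}K)$ minimum-cost flow computations of Grigoriadis and Khachiyan (1995) are essentially optimal among methods that vary only the arc costs and average the basic solutions they receive. This holds even when the commodities differ in nothing but their costs. The matching upper bound is an existence theorem, not a faster algorithm. It rests on showing that every flow in an $N$-node $M$-arc network agrees, to within ε times the capacity of each arc, with a convex combination of $O(\varepsilon^{-1}\log^2N\log M)$ basic flows. Both bounds extend to blocks of arbitrary width.

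*Key words:* Approximate Carathéodory theorem, lower bound, minimum-cost multicommodity flow, oblivious routing, price-directive decomposition

**1. Introduction.** Let $G$ be a directed graph with $N$ nodes, $M$ arcs, incidence matrix $B$ and mutual capacities $u>0$. Each commodity $j=1,\dots,J$ has a cost vector $c^j\ge0$ and a flow polytope

$$X^j=\{x^j\mid Bx^j=d^j,\ 0\le x^j\le u^j\}.$$

The vertices of $X^j$ are its *basic flows*. No integrality is assumed. Given a budget $C>0$, the *cost-constrained multicommodity flow problem* asks for flows $x^j\in X^j$ whose total load and cost satisfy

$$\lambda(x)\doteq\sum_jx^j\le u,\qquad c(x)\doteq\sum_jc^{jT}x^j\le C.\tag{1.1}$$

An *ε-approximate solution* may exceed both right-hand sides by a factor of $1+\varepsilon$.

To decompose (1.1), one partitions the commodities into $K$ *blocks*. A block has *width* $\rho\ge1$ if the individual capacities $u^j$ of its commodities add up to at most $\rho u$. A *call* to a block specifies prices $p=(p_0,p_1,\dots,p_M)\ge0$. For each commodity $j$ in the block, it returns an optimal solution of the minimum-cost flow problem

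$$\min\Big\{\sum_e\big(p_0c^j_e/C+p_e/u_e\big)x_e\ \Big|\ x\in X^j\Big\}.\tag{1.2}$$

The returned tuple of flows is a *column*. A *solver* is any fixed rule for selecting these optimal solutions. A method is *price-directive* if its output for each block is a convex combination of the columns returned for that block. The prices and weights may be chosen in any way.

The method of Grigoriadis and Khachiyan [8] is price-directive. Each commodity is a block and $u^j$ is truncated at $u$, so that $J=K$ and $\rho=1$. The method performs

$$O\big(K(\varepsilon^{-2}+\log K)\log M\big)\tag{1.3}$$

budget-constrained block optimizations. Each takes $O(\log(\varepsilon^{-1}K))$ calls and produces a convex combination of at most two columns. Wider blocks describe methods based on shortest paths, and methods that send the same prices to several commodities.

Every price-directive method makes at least as many calls as there are columns in its output. We ask how many columns an ε-approximate solution requires.

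**2. Results.** Put

$$T=\rho\min\{\varepsilon^{-2},\ \varepsilon^{-1}\sqrt K\}.$$

Say that a problem *requires* $n$ basic flows if, whenever each $x^j$ in an ε-approximate solution is written as a convex combination of vertices of $X^j$, the combinations have at least $n$ terms in total. If the solver returns basic solutions, every price-directive method then needs $n$ minimum-cost flow computations. Logarithms in asymptotic bounds are taken to be at least 1.

**Theorem 1.** *There are absolute constants $\varepsilon_0,c_0>0$ with the following property. Let $K\ge1$, $\rho\ge1$, $K\rho\ge2$ and $0<\varepsilon\le\varepsilon_0$. Each statement below holds for some feasible problem (1.1) on an acyclic network with unit mutual capacities. The problem has $K$ single-commodity blocks of width ρ, which share one flow polytope and differ only in their 0/1 cost vectors.*

*(a) The network has $O(KT\log^2(KT))$ arcs, and the problem requires $\Omega(KT)$ basic flows.*

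*(b) For any given $M\ge c_0(K\rho/\varepsilon)^{12}$, the network has at most $M$ arcs, and the number of basic flows required is*

$$\Omega\Big(K\rho\min\big\{\varepsilon^{-2}\log M,\ \varepsilon^{-1}\sqrt{K\log M},\ \varepsilon^{-1}K\big\}\Big).$$

The network in (a) is nearly as small as possible, because a basic solution of the master program uses at most $K+M+1$ columns. The next theorem shows that other networks and other data can be worse only by logarithmic factors.

**Theorem 2.** *Let (1.1) be feasible, with $K$ blocks of width ρ. For every solver and every $\varepsilon\in(0,1)$, there is an ε-approximate solution of cost at most $C$ in which each block is a convex combination of*

$$O\Big(\rho\min\big\{\varepsilon^{-2}\log M,\ \varepsilon^{-1}\sqrt K\,\log^2N\,\log(JM)\big\}\Big)$$

*columns returned at positive prices.*

The proof also gives a statement about a single flow polytope.

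**Theorem 3.** *Let $x\in X=\{x\mid Bx=d,\ 0\le x\le u\}$ and $\varepsilon\in(0,1)$. For any cost vector $c$, there is a convex combination $\tilde x$ of $O(\varepsilon^{-1}\log^2N\log M)$ vertices of $X$ such that $|\tilde x-x|\le\varepsilon u$ and $c^T\tilde x\le c^Tx$.*

Absolute values of vectors and matrices are taken entrywise. A unit flow spread over $\lfloor1/(2\varepsilon)\rfloor$ parallel unit-capacity arcs shows that the factor $\varepsilon^{-1}$ is necessary.

We draw three conclusions, in which all lower bounds refer to price-directive methods with a solver that returns basic solutions.

First, for $K\ge\varepsilon^{-2}$ the number of minimum-cost flow computations in [8] is optimal up to logarithmic factors. If $\varepsilon^{-2}\log M\le K\le\exp(\varepsilon^{-2})$ and $M$ is as in Theorem 1(b), then (1.3) is optimal up to a constant factor.

Second, for $K<\varepsilon^{-2}$ there is a solution made of only $\tilde O(\varepsilon^{-1}K^{3/2})$ minimum-cost flows, and this number is tight. Our proof starts from a feasible flow. Whether an inexpensive pricing rule can attain this number remains open.

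Third, the lower bound depends on the commodities facing different arc costs in (1.2). For a single block of width $\rho\ge2$, the worst-case number of price vectors is $\tilde\Theta(\rho/\varepsilon)$, however many commodities it contains. In particular, consider $K$ commodities of width 1 that share one flow polytope and one cost vector, as with the regular costs of Karger and Plotkin [10]. One computation then serves them all, and $\tilde O(K/\varepsilon)$ flows suffice. Allowing their costs to differ, as [8] does, raises this number to $\Omega(K/\varepsilon^2)$ for $K\ge\varepsilon^{-2}$.

The closest earlier result is due to Klein and Young [12], from whom we take the idea of bounding calls by the support of an approximate solution. They prove an $\Omega(\rho\varepsilon^{-2}\log M)$ bound for one block with a random packing matrix, when $M$ is sufficiently large. Theorem 2 shows that this bound fails for one network block. Their result does not address the dependence on $K$, as Kolmogorov [13] notes. Blankenburg [4] extends it to a class of algorithms for general resource sharing. Martens and Skutella [14] give a related $\Omega(\log M/\log\log M)$ congestion bound for selecting one path per commodity from a given decomposition.

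Bienstock and Iyengar [3] and Chen, Graur and Sidford [5] obtain an essentially linear dependence on $\varepsilon^{-1}$ by using *convex-cost* flow subproblems. The latter ask whether $\tilde O(K/\varepsilon)$ single-commodity optimizations suffice for multicommodity flow. For problem (1.1), Theorem 1 rules this out for price-directive methods.

The first term in Theorem 2 is ordinary randomized rounding [17]. For general polytopes, the corresponding $\varepsilon^{-2}$ rate of approximation by vertices is best possible [15]. For unit capacities and integral supplies, a rate of $\varepsilon^{-1}$ follows from the integer decomposition theorem of Baum and Trotter [1]. That argument does not give Theorem 3, since with other capacities an integral flow need not be basic. We use instead Räcke's oblivious routing [16], viewed as a projection onto circulations as in Kelner et al. [11].

**3. Commodities that differ only in their costs.** We shall give each commodity $R$ disjoint zero-cost paths, called *lanes*, and repeatedly shuffle the lanes of different commodities against one another. The following lemma supplies the shuffles. Write $[R]=\{1,\dots,R\}$ and $\gamma=1/4000$.

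Call a tuple of functions $w_1,\dots,w_g:[R]\to\mathbb R_+$ *sparse* if each has average value 1, and at least $g/2$ of them have at most $R/2$ nonzero values.

**Lemma 1.** *Let $g\ge q\ge1$ be integers and let $R\ge2$ be even. There are permutations $\pi_{aj}$ of $[R]$, for $a\in[L]$ and $j\in[g]$, such that every sparse tuple satisfies*

$$\max_{a\in[L],\,b\in[R]}Z_{ab}>\gamma\sqrt{gq},\qquad\text{where}\quad Z_{ab}\doteq\sum_{j=1}^gw_j(\pi_{aj}(b))-g.\tag{3.1}$$

*One can take $L=O(g\log(gR))$ if $q=1$, and $L=O((gR)^4e^q)$ in general.*

We use two known facts in the proof.

(F1) If independent nonnegative random variables have means at most 1, then with probability at least $1/13$ their sum is less than its mean plus $1/12$ (Feige [7]).

(F2) The entries of independently and uniformly permuted vectors are negatively associated. So are decreasing functions of disjoint sets of these entries [9]. Sums of negatively associated indicators obey the usual Chernoff bounds [6].

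*Proof.* Choose the permutations independently and uniformly, and fix a sparse tuple. Select $n=\lceil g/2\rceil$ indices $j$ for which the support of $w_j$ lies in a set $U_j$ of size exactly $R/2$.

Fix $a,b$ and write $Z=Z_{ab}$. Let $Y$ count the selected indices with $\pi_{aj}(b)\in U_j$. Then $S=2Y-n$ is a sum of $n$ independent uniform signs. Condition on which of these $n$ events occur. The terms $w_j(\pi_{aj}(b))$ remain independent, their means are 0, 1 or 2, and the conditional mean of $Z$ is $S$.

Suppose first that $q=1$. Since $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$, the Paley–Zygmund inequality gives $\Pr[S^2\ge n/2]\ge1/12$. Hence $\Pr[S\le-\sqrt g/2]\ge1/24$. Applying (F1) to the halved terms shows that $Z<S+1/6$ with conditional probability at least $1/13$. Therefore

$$\Pr[Z\le-\sqrt g/3]\ge\mu_0\doteq1/312.$$

By (F2), except with probability

$$\exp(-\mu_0LR/8),\tag{3.2}$$

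at least $\mu_0LR/2$ of the numbers $Z_{ab}$ are at most $-\sqrt g/3$. But the $LR$ numbers $Z_{ab}$ sum to zero. Their maximum is then at least $\mu_0\sqrt g/6\ge2\gamma\sqrt g$.

For general $q$, put $h=\sqrt{gq}/4$ and $i=\lceil n/2+h\rceil$. We have $h\le n/2$, so $i\le n$, and also $h^2\le nq/8$. The entropy bound for binomial coefficients gives

$$\Pr[S\ge2h]\ge\binom ni2^{-n}\ge\frac{\exp(-4(i-n/2)^2/n)}{n+1}\ge\frac{e^{-q-8}}{2g}.$$

By the conditional Jensen inequality,

$$\mathbb E(Z-h)_+\ge\mathbb E(S-h)_+\ge h\Pr[S\ge2h].$$

Since $Z\le gR$ and $h\ge1/4$, it follows that $\Pr[Z>h]\ge\mu_1\doteq e^{-q-8}/(8g^2R)$. The variables $Z_{11},\dots,Z_{L1}$ are independent. Thus $\max Z_{ab}>h\ge2\gamma\sqrt{gq}$, except with probability

$$\exp(-\mu_1L).\tag{3.3}$$

It remains to treat all sparse tuples at once. Classify them by rounding their $gR$ values, which lie in $[0,R]$, down to multiples of $\gamma/g$. There are $\exp(O(gR\log(gR)))$ classes. Within a class, any two values of $Z_{ab}$ differ by less than γ. For the stated values of $L$, a union bound using (3.2) or (3.3) gives permutations such that $\max Z_{ab}\ge2\gamma\sqrt{gq}$ for one representative of every class. This implies (3.1). ∎

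*Proof of Theorem 1.* Let $\varepsilon_0=\gamma/8$ and $\delta=4\varepsilon/\gamma\le1/2$. Fix an integer $q$ with $1\le q\le K$, to be specified later, and put

$$g=\min\{K,\lfloor q/\delta^2\rfloor\}\ge q,\qquad\sigma=\rho/2.$$

Let $R$ be the largest power of two not exceeding $\rho\sqrt{gq}/\delta$. Then $R\ge2$ and $R\ge\sigma\sqrt{gq}/\delta\ge\sigma g$. Consequently $\beta\doteq1-\sigma g/R$ lies in $[0,1]$, and

$$R=\Theta\big(\rho\min\{\varepsilon^{-2}q,\ \varepsilon^{-1}\sqrt{Kq}\}\big).\tag{3.4}$$

Take $L$ and the permutations from Lemma 1. A *track* consists of $L$ stages, each with $R$ disjoint *stage arcs* labeled $(a,b)$. The heads of stage $a$ are joined to the tails of stage $a+1$ by a Beneš network [2]. This is an acyclic network with $O(R\log R)$ arcs, in which every matching of the $R$ inputs to the $R$ outputs can be realized by node-disjoint paths.

Take $\lceil K/g\rceil$ disjoint tracks. Join a source $s$ to the tails of all their first stages, and join the heads of all their last stages to a sink $t$. All mutual capacities are 1, and all individual capacities are ρ.

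Each commodity has supply σ at $s$ and demand σ at $t$. It also has supply $\beta/K$ at the tail of each stage arc, and the same demand at its head. A stage arc is the only arc leaving its tail. Thus a flow of one commodity consists of a fixed amount $\beta/K$ on every stage arc, plus an $s$–$t$ flow of value σ. The individual capacities are redundant, because the network is acyclic and $\sigma+\beta/K\le\rho$. All commodities therefore have the same polytope, and its vertices correspond to the $s$–$t$ paths.

Assign $g$ commodities to each track, except possibly the last, and number them from 1 within their track. Lane $i$ of commodity $j$ is an $s$–$t$ path in its track through the stage arcs $(a,b)$ with $\pi_{aj}(b)=i$. Choose the $R$ lanes of each commodity to be internally node-disjoint.

Let $c^j$ be zero on the lanes of $j$ and on all stage arcs, and one elsewhere. The zero-cost $s$–$t$ paths of a commodity are exactly its lanes. Set $C=\varepsilon/2$. Dividing each commodity equally among its lanes has cost zero and gives loads at most $\beta+\sigma g/R=1$. So the problem is feasible.

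Now take an ε-approximate solution, with each commodity written as a convex combination of basic flows. Its cost is at most $(1+\varepsilon)C\le\varepsilon$. Hence at most ε units in total travel on paths that are not lanes of their commodity. Replace each such path by an arbitrary lane of that commodity. No commodity uses more paths than before, and all loads are now at most $1+2\varepsilon$.

In a track with $g$ commodities, write the flow on lane $i$ of commodity $j$ as $\sigma w_j(i)/R$. Each $w_j$ has average 1. The load on stage arc $(a,b)$ is

$$\beta+\frac\sigma R(g+Z_{ab})=1+\frac\sigma RZ_{ab}.$$

Thus $Z_{ab}\le2\varepsilon R/\sigma\le\gamma\sqrt{gq}$ for all $a,b$, and by Lemma 1 the tuple is not sparse. More than $g/2$ commodities of this track use more than $R/2$ paths each. The full tracks contain at least $K/2$ commodities, so the problem requires $KR/8$ basic flows.

The network has $O((K/g)LR\log R)$ arcs. For (a), take $q=1$. Then $R=\Theta(T)$ by (3.4), and there are $O(KR\log^2(KR))$ arcs.

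For (b), take $q=\min\{K,\lceil(\ln M)/12\rceil\}$. Each of $K,g,R$ is at most $K\rho/\varepsilon$, so there are $O((K\rho/\varepsilon)^{11}M^{1/12})$ arcs. This is at most $M$ if $c_0$ is large enough. Substituting $q$ into (3.4) gives the stated bound. ∎

**4. Approximation by few basic flows.** The average of $m$ sampled columns has an error of order $m^{-1/2}$. To do better, we replace only half of the flow by such an average, and adjust the other half to cancel most of the error. Oblivious routing lets us make this adjustment without violating conservation or the arc bounds.

**Lemma 2** (Räcke [16]). *There is a number $1\le\alpha=O(\log N)$ with the following property. Let a directed graph have incidence matrix $B$, positive arc weights κ, and weak components of at most $N$ nodes. Then there is a square matrix $Q$, indexed by the arcs, such that*

$$BQ=B,\qquad Q\xi=0\ \text{ whenever }B\xi=0,\qquad|Q|\kappa\le\alpha\kappa.\tag{4.1}$$

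To obtain this form from [16], regard each component as an undirected network with capacities κ. Räcke's theorem gives a unit flow between every two nodes such that any demands routable with congestion 1 are routed by these flows with congestion $O(\log N)$. The flows are a convex combination of tree routings, in which each tree edge is mapped to a fixed path.

Let column $f$ of $Q$ be the signed unit flow from the tail of $f$ to its head. This gives the first property. A circulation sends no net flow across any tree edge, which gives the second. Placing demand $\kappa_f$ between the ends of each arc $f$ gives the third.

We also need a way to sample while preserving a linear function $\ell$. If $V$ is finite and $y\in\operatorname{conv}V$, there is a random point $z$ such that

$$\mathbb Ez=y,\qquad\ell(z)=\ell(y),\qquad z\text{ is a convex combination of at most two points of }V.\tag{4.2}$$

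Indeed, the probability vectors ν on $V$ with $\sum_v\nu_v\ell(v)=\ell(y)$ form a polytope whose vertices have at most two nonzero entries. Express a weight vector for $y$ as a convex combination of these vertices.

Let $P^k$ be the product of the polytopes $X^j$ in block $k$. It is the flow polytope of a disjoint union of copies of $G$. Put

$$\Lambda=18\alpha^2\ln(8JM).$$

**Lemma 3.** *For each block $k$, let $V^k\subseteq P^k$ be finite and let $y^k\in\operatorname{conv}V^k$. For every integer $m\ge1$, there are points $x'^k\in P^k$ and convex combinations $\bar z^k$ of at most $2m$ points of $V^k$ such that*

$$c\Big(\frac{\bar z+x'}2\Big)=c(y),\qquad\Big|\lambda\Big(\frac{\bar z+x'}2\Big)-\lambda(y)\Big|\le\frac{\rho\Lambda\sqrt K}{2m}\,u.\tag{4.3}$$

*Proof.* Consider one block and omit its index. Let $\bar u$ be its vector of individual capacities, indexed by the arcs $f=(j,e)$ of the disjoint union. Define

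$$s_f=\min\{y_f,\bar u_f-y_f\},\qquad\theta=\Lambda/m,\qquad\kappa_f=\min\{s_f,\theta\bar u_f\}.$$

If $s_f=0$, every random point of $P$ with mean $y$ agrees with $y$ on $f$ almost surely. We leave these coordinates fixed and delete their arcs. Apply Lemma 2 to the remaining graph, with weights κ.

Call an arc *light* if $s_f<\theta\bar u_f$, and *heavy* otherwise. Write $v=v^{\rm l}+v^{\rm h}$ for the corresponding splitting of a vector. Choose $z$ as in (4.2), for the linear function $\ell(v)=c(v^{\rm l}-Qv^{\rm l})$.

The error $\xi=z-y$ is a circulation with mean zero, and

$$|\xi|\le\bar u,\qquad\mathbb E|\xi|\le2s.$$

The second inequality holds because the negative and positive parts of $\xi_f$ have equal means, and are bounded by $y_f$ and $\bar u_f-y_f$, respectively.

Since $Q\xi=0$, we may define

$$r=Q\xi^{\rm l}=-Q\xi^{\rm h}.$$

Now $|\xi^{\rm h}|\le\kappa/\theta$ and $\mathbb E|\xi^{\rm l}|\le2\kappa$. By (4.1), the second expression for $r$ bounds its size, and the first bounds its mean size:

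$$|r|\le\alpha\kappa/\theta,\qquad\mathbb E|r|\le2\alpha\kappa.$$

Split the error as $\xi=\zeta+\eta$, where

$$\zeta=\xi^{\rm h}+r,\qquad\eta=\xi^{\rm l}-r.$$

Both parts have mean zero. Both are circulations, because $BQ=B$. The choice of $\ell$ gives $c(\eta)=0$. Finally, $\kappa\le s$ and $\kappa\le\theta\bar u$ imply

$$|\zeta|\le2\alpha s/\theta,\qquad\mathbb E|\zeta|\le4\alpha s,\tag{4.4}$$

$$|\eta|\le2\alpha\bar u,\qquad\mathbb E|\eta|\le4\alpha\theta\bar u.\tag{4.5}$$

Draw $m$ samples in each block, all independently, and denote their averages by $\bar z,\bar\zeta,\bar\eta$. We use Bernstein's inequality: independent mean-zero variables that are bounded in absolute value by $b$, and have total variance at most $v$, have a sum of absolute value at least $t$ with probability at most $2\exp(-t^2/(2v+2bt/3))$.

For a fixed $f$, consider the $m$ variables $\zeta_f/s_f$. By (4.4) we may take $b=2\alpha/\theta$ and $v=8\alpha^2m/\theta$. With $t=m$ we obtain

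$$\Pr\big[|\bar\zeta_f|>s_f\big]\le2\exp\big(-\Lambda/(18\alpha^2)\big)=\frac1{4JM}.$$

For a fixed arc $e$ of $G$, consider the $Km$ variables $\sum_j\eta_{(j,e)}/(\rho u_e)$, one for each sample, where $j$ ranges over the block of that sample. By (4.5) and the definition of width, we may take $b=2\alpha$ and $v=8\alpha^2\theta Km=8\alpha^2\Lambda K$. With $t=\Lambda\sqrt K$ we obtain

$$\Pr\Big[|\lambda(\bar\eta)_e|>\frac{\rho\Lambda\sqrt K}m\,u_e\Big]\le\frac1{4JM}.$$

There are at most $JM+M$ such events, so some outcome avoids them all. For this outcome, put $x'=y-\bar\zeta$. It lies in every block polytope, because $\bar\zeta$ is a circulation and $|\bar\zeta|\le s$. Since $\bar z=y+\bar\zeta+\bar\eta$, we have

$$(\bar z+x')/2=y+\bar\eta/2,$$

which proves (4.3). ∎

*Proof of Theorem 2.* We first choose the columns. Let $F^k$ map a point of $P^k$ to its cost divided by $C$ and its loads divided by the $u_e$. The polyhedron $D^k=F^k(P^k)+\mathbb R_+^{M+1}$ is the convex hull of its vertices plus $\mathbb R_+^{M+1}$. Each vertex is the unique minimizer over $D^k$ of some linear function $p$, and uniqueness forces $p>0$. Any column returned at these prices is mapped by $F^k$ to that vertex.

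Let $V^k$ contain one such column for each vertex. Then

$$\text{for every }x^k\in P^k\text{ there is a }y^k\in\operatorname{conv}V^k\text{ with }F^k(y^k)\le F^k(x^k).\tag{4.6}$$

For the first term of the minimum, apply (4.6) to a feasible solution. In each block, average $m=\lceil3\rho\varepsilon^{-2}\ln(2M)\rceil$ independent samples (4.2), with $\ell$ equal to the cost. The total cost is at most $C$. The load of each sample on $e$, divided by $\rho u_e$, lies in $[0,1]$, and these $Km$ variables have total mean at most $m/\rho$. By the Chernoff bound, the resulting load exceeds $(1+\varepsilon)u_e$ with probability at most $\exp(-\varepsilon^2m/(3\rho))\le1/(2M)$. Some outcome is therefore ε-approximate, and it uses at most $2m$ columns per block.

For the second term, let $x_0$ be feasible and put

$$n=\lceil\log_2(2K\rho/\varepsilon)\rceil,\qquad m_i=\big\lceil4\rho\Lambda\sqrt K\,2^{-i/2}/\varepsilon\big\rceil.$$

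For $i=0,\dots,n-1$, replace $x_i$ by a point $y_i$ given by (4.6). Then apply Lemma 3 to $y_i$ with $m=m_i$, obtaining $\bar z_i$ and $x_{i+1}=x'$. By induction, the point

$$\hat x=\sum_{i=0}^{n-1}2^{-i-1}\bar z_i+2^{-n}x_n$$

has cost at most $c(x_0)$, and

$$\lambda(\hat x)-\lambda(x_0)\le\sum_{i=0}^{n-1}2^{-i}\,\frac{\rho\Lambda\sqrt K}{2m_i}\,u\le\frac\varepsilon8\sum_{i\ge0}2^{-i/2}\,u\le\frac\varepsilon2\,u.\tag{4.7}$$

By (4.6), each $V^k$ contains a column whose cost is at most that of $x_n^k$. Substitute these columns for $x_n$ in $\hat x$. The cost does not increase, and the loads change by at most $2^{-n}K\rho u\le\varepsilon u/2$.

The result is an ε-approximate solution of cost at most $C$. The number of columns it uses in each block is at most

$$1+2\sum_{i=0}^{n-1}m_i=O\big(\rho\Lambda\sqrt K/\varepsilon+n\big)=O\big(\rho\,\varepsilon^{-1}\sqrt K\log^2N\log(JM)\big).\qquad∎$$

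*Proof of Theorem 3.* Delete the arcs of capacity zero. Repeat the last argument with $K=J=\rho=1$ and $x_0=x$, taking $V$ to be the set of all vertices of $X$. Now $\operatorname{conv}V=X$, so we can use $y_i=x_i$ in place of (4.6). Since (4.3) is two-sided, the estimate (4.7) becomes $|\hat x-x|\le\varepsilon u/2$, and $c^T\hat x=c^Tx$. Replacing $x_n$ by a minimum-cost vertex changes each coordinate by at most a further $\varepsilon u_e/2$ and does not increase the cost. ∎

**References**

1 S. Baum and L.E. Trotter, Jr., "Integer rounding and polyhedral decomposition for totally unimodular systems", in *Optimization and Operations Research*, Springer (1978), pp. 15–23.

2 V.E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press (1965).

3 D. Bienstock and G. Iyengar, "Approximating fractional packings and coverings in $O(1/\varepsilon)$ iterations", *SIAM J. Computing* 35 (2006), pp. 825–854.

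4 D. Blankenburg, "Resource sharing revisited: local weak duality and optimal convergence", *Proc. 30th European Symp. on Algorithms* (2022), pp. 20:1–20:14.

5 L. Chen, A. Graur, and A. Sidford, "Accelerated approximate optimization of multi-commodity flows on directed graphs", arXiv:2503.24373 (2025).

6 D. Dubhashi and D. Ranjan, "Balls and bins: a study in negative dependence", *Random Structures and Algorithms* 13 (1998), pp. 99–124.

7 U. Feige, "On sums of independent random variables with unbounded variance and estimating the average degree in a graph", *SIAM J. Computing* 35 (2006), pp. 964–984.

8 M.D. Grigoriadis and L.G. Khachiyan, "Approximate minimum-cost multicommodity flows in $\tilde O(\varepsilon^{-2}KNM)$ time", Tech. Rep. LCSR-TR-245, Rutgers University, May 1995.

9 K. Joag-Dev and F. Proschan, "Negative association of random variables, with applications", *Annals of Statistics* 11 (1983), pp. 286–295.

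10 D. Karger and S.A. Plotkin, "Adding multiple cost constraints to combinatorial optimization problems, with applications to multicommodity flows", *Proc. 27th ACM Symp. on Theory of Computing* (1995).

11 J.A. Kelner, Y.T. Lee, L. Orecchia, and A. Sidford, "An almost-linear-time algorithm for approximate max flow in undirected graphs, and its multicommodity generalizations", *Proc. 25th ACM-SIAM Symp. on Discrete Algorithms* (2014).

12 P. Klein and N.E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms", *SIAM J. Computing* 44 (2015), pp. 1154–1172.

13 V. Kolmogorov, "Multiplicative weights for mixed block constraints and maximum multicommodity flow", arXiv:2611.01920 (2026).

14 M. Martens and M. Skutella, "Flows on few paths: algorithms and lower bounds", *Networks* 48 (2006), pp. 68–76.

15 V. Mirrokni, R. Paes Leme, A. Vladu, and S.C. Wong, "Tight bounds for approximate Carathéodory and beyond", *Proc. 34th International Conference on Machine Learning* (2017).

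16 H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks", *Proc. 40th ACM Symp. on Theory of Computing* (2008), pp. 255–264.

17 P. Raghavan and C.D. Thompson, "Randomized rounding: a technique for provably good algorithms and algorithmic proofs", *Combinatorica* 7 (1987), pp. 365–374.
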